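# Reaching Virtual Group Knowledge by Sharing Justifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological evidence models, virtual group knowledge is what agents would know after pooling all their evidence. We ask whether they can obtain it while disclosing only *justifications*: evidence that the speaker's other evidence does not contradict. On finite models, after two rounds every agent knows all that the group virtually knows. For $n\ge2$ agents with atomic evidence and no $\aleph_m$ pairwise inconsistent pieces of evidence in an information cell, the optimal number of rounds is $\min(n+1,m+2)$. Hence a four-round bound for atomic models of size at most the continuum is equivalent to the Continuum Hypothesis. When agents observe the separate coordinates of a product of second-countable spaces, the exchange either succeeds within four rounds, or lasts exactly $\omega_1$ rounds and fails. For models without private hard information that have two agents or satisfy Group Monotonicity, a game determines which group beliefs are eventually acquired.

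## 1 Introduction

Notions of group knowledge are usually explained in terms of communication: a group knows what its members could learn from one another. For fallible knowledge, the outcome depends on what they are willing to say.

In topological evidence models [3], evidence is given by open sets and justifications by dense open sets. Baltag, Gattinger and Gomes [4] define *virtual group knowledge* $K_A$ from the join of the members' topologies, and show that it becomes individual knowledge once all evidence is shared. They argue that agents cannot simply share their knowledge, because they cannot tell which of their beliefs are true. But sharing everything is demanding. It requires an agent to pass on even those reports that her own evidence contradicts.

There is an intermediate option. An agent cannot check whether her evidence is true, but she can check whether it is uncontroversial for her. This raises the question of the present paper: *can a group reach its virtual knowledge if its members only ever disclose their current justifications?*

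We show that on finite models it always can, in two rounds. On infinite models we determine the optimal number of rounds under an atomicity hypothesis, and it depends on the aleph index of the amount of conflicting evidence. Without atomicity the exchange can fail. Two agents who each measure one real number virtually know that their numbers differ, whenever they do. Yet neither comes to believe this, although they keep producing new justifications for $\omega_1$ rounds.

The closest work is [4], together with the topological distributed knowledge $D_A$ of [2], which describes the record left by our first round. Dialogues on partition models go back to Geanakoplos and Polemarchakis [11]; transfinite ones appear in [13,1,7]. Galimullin and Kuijer [10] compare simultaneous and transfinite sharing of known formulas. Crescenzi [8] reaches distributed knowledge in two stages in finite non-partitional models. In those settings messages are truthful. Here they may be false, and the target $K_A$ is not monotone in the evidence. Our cardinal bounds adapt the combinatorics of Sierpiński's and Kuratowski's decomposition theorems [14,12], which also underlie the independence result in learning theory of [5].

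Section 2 defines the exchange. Section 3 states the results and outlines their proofs. Section 4 concludes with an open question. Full proofs are in the Appendix. We work in ZFC.

## 2 Topological Knowledge and Justification-Sharing

### 2.1 Knowledge and Belief of Agents and Groups

We recall the semantics of [4]. Fix agents $A=\{1,\dots,n\}$ with $n\ge 2$. A *topo-e-model* $\mathfrak M=(X,\Pi_i,\tau_i,[\![\cdot]\!])_{i\in A}$ consists of a non-empty set of states, a valuation, and for each agent a topology $\tau_i$ (soft evidence) and a partition $\Pi_i\subseteq\tau_i$ (hard evidence).

**Justifications.** Let $\sigma$ be a topology and $\Pi\subseteq\sigma$ a partition. Write $\Pi(U)$ for the union of the cells meeting $U$. The *justifications* are the members of the topology
$$\sigma^{dense}=\{U\in\sigma \mid \Pi(U)\subseteq Cl_\sigma(U)\}.$$
Every cell and every dense open set is a justification. Conversely, every justification $U$ is the intersection of $\Pi(U)$ with the dense open set $U\cup(X\setminus\Pi(U))$. Knowledge and belief are defined by
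$$K(P)=Int_{\sigma^{dense}}(P),\qquad B(P)=\{x\mid \Pi(x)\subseteq Cl_\sigma Int_\sigma(P)\}.$$

**Agents and groups.** The pair $(\tau_i,\Pi_i)$ gives $K_i$ and $B_i$. The group operators $K_A$ and $B_A$ come from the join topology $\tau:=\bigvee_i\tau_i$ and the partition $\Pi_A$ with cells $\bigcap_i\Pi_i(x)$. Distributed knowledge $D_A$ is interior in $\bigvee_i\tau_i^{dense}$. To treat a subgroup, one forgets the outsiders.

**Special models.** A model is *single-cell* if every $\Pi_i$ is $\{X\}$. It then satisfies Group Monotonicity, in the form $K_i(P)\subseteq K_A(P)$ for all $i$ and $P$, iff every $\tau_i$-dense open set is $\tau$-dense. We call such single-cell models *monotone*.

A *product model* is a single-cell model on a product $Y_1\times\dots\times Y_n$ of non-empty spaces, with $\tau_i$ induced by the $i$-th projection. Product models are monotone. We identify open subsets of $Y_i$ with their cylinders.

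### 2.2 Dynamics: Sharing Only Justifications

**Definition 1 (Dialogue).** The update $\mathfrak M(\mathsf{just})$ gives each agent $i$ the partition $\Pi_A$ and the topology $\tau_i\vee\bigvee_j\tau_j^{dense}$. The *dialogue* $(\mathfrak M^\alpha)_\alpha$ iterates this update. Explicitly, at stage $\alpha$ agent $i$ has the topology $\tau_i^\alpha=\tau_i\vee\rho^\alpha$, where the *public record* is
$$\rho^0=\{\emptyset,X\},\qquad \rho^{\alpha+1}=\rho^\alpha\vee\bigvee_j(\tau_j^\alpha)^{dense},\qquad \rho^\lambda=\bigvee_{\alpha<\lambda}\rho^\alpha\quad(\lambda\text{ a limit}).$$
Her partition is $\Pi_i$ at stage $0$ and $\Pi_A$ afterwards. The *length* of the dialogue is the least $\alpha$ with $\mathfrak M^{\alpha+1}=\mathfrak M^\alpha$.

We write $K_i^\alpha,B_i^\alpha,D_A^\alpha$ for the operators of $\mathfrak M^\alpha$. Note that $\Pi_A\subseteq\rho^1$ and $\rho^\alpha\subseteq\tau$. So $K_A$ and $B_A$ are the same at all stages.

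**Definition 2 (Realization).** Stage $\alpha$ *realizes group knowledge* if $K_A(P)\subseteq K_i^\alpha(P)$ for all $i$ and all $P\subseteq X$. It *realizes group belief* if the same holds with $B$ in place of $K$.

A speaker cannot in general disclose less. If $n=2$ and agent 2 has no evidence, then $K_A=K_1$. Agent 2 can then acquire the group's knowledge only if every justification of agent 1 becomes open for her.

**Example 3.** Two physicians examine a patient. Alice has an undisputed test for condition $p$. Bob has two conflicting reports about condition $q$. So $X=\{0,1\}^2$, where $p$ and $q$ say that the first and second coordinate is $1$. The model is single-cell, with $\tau_1=\{\emptyset,p,X\}$ and $\tau_2=\{\emptyset,q,X\setminus q,X\}$.

At the state $(0,1)$, where Alice's test is wrong, the group virtually knows $p\cup q$. Initially Bob does not believe this, and he has nothing uncontroversial to report. So at stage 1 Alice still believes $p\cup q$ only on false grounds. But Bob has now heard $p$, which makes $p\cup q$ a justification for him. He passes it on, and at stage 2 Alice knows it.

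**Example 4.** The inclusion in Definition 2 can be strict. Take the single-cell model on $\{u,v,w\}$ where $\tau_1$ is generated by $\{u\},\{v\},\{u,w\}$ and $\tau_2$ by $\{u\},\{v\},\{v,w\}$. The dialogue is constant, and both agents know $\{u,v\}$ at $u$. But $\tau$ is discrete, so the group does not believe $\{u,v\}$.

## 3 Realizing Group Knowledge

### 3.1 The Number of Rounds

**Definition 5.** A non-empty open set is *irreducible* if it has no two disjoint non-empty open subsets. A topology is *atomic* if every non-empty open set includes an irreducible one. A model is atomic if every $\tau_i$ is. Agent $i$ has *width below* $\kappa$ if no cell of $\Pi_i$ includes $\kappa$ pairwise disjoint non-empty members of $\tau_i$.

Finite and scattered spaces are atomic. So are the up-set topologies of the max-dense preorders used in [4]. A non-empty open set with no irreducible open subset can be split repeatedly, so it includes infinitely many pairwise disjoint non-empty open sets. Hence width below $\aleph_0$ implies atomicity.

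**Theorem 6.** *Let $m$ be a natural number, and consider any topo-e-model with $n\ge2$ agents.*

*(a) If every $\tau_i$ is atomic, then group belief is realized from stage $n$ on, and group knowledge from stage $n+1$ on.*

*(b) If every $\tau_i$ is atomic and every agent has width below $\aleph_m$, then group belief is realized from stage $m+1$ on, and group knowledge from stage $m+2$ on.*

*(c) If the hypothesis of (a) or (b) holds for all agents but one, its conclusion holds one stage later.*

*(d) The bounds in (a) and (b) are optimal. For all $n\ge2$ and $m$, there is an atomic product model with fewer than $\aleph_m$ states in which no stage below $\min(n,m+1)$ realizes group belief, and no stage below $\min(n+1,m+2)$ realizes group knowledge.*

**Corollary 7.** *If every agent has width below $\aleph_0$, in particular if $X$ is finite, then for all $i$ and $P$,*
$$B_A(P)\subseteq B_i^1(P),\qquad K_A(P)\subseteq D_A^1(P),\qquad K_A(P)\subseteq K_i^2(P).$$

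This connects the two competing topological notions of group knowledge. On finite models, virtual group knowledge becomes distributed knowledge after one round, and individual knowledge after two.

**Corollary 8.** *The Continuum Hypothesis holds iff stage 4 realizes group knowledge in every atomic model with at most $2^{\aleph_0}$ states.*

### 3.2 What Is Learned in the Limit

**Definition 9 (Cross-examination).** The game for $P\subseteq X$ starts with $W_0=X$. At move $k$, Examiner names an agent $j$ and a family of $\tau_j$-open sets with $\tau_j$-dense union. Witness chooses a member $U$ of the family, and $W_{k+1}=W_k\cap U$. Examiner wins if $W_k\subseteq P$ for some finite $k$. Otherwise Witness wins.

The moves resemble those of the open-open game [9], except that they may come from different topologies.

**Theorem 10.** *Let $\mathfrak M$ be a single-cell model that is monotone or has two agents. For every $P$ believed by the group, the following are equivalent:*

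1. *some agent believes $P$ at some stage;*
2. *from some stage on, $K_i^\alpha(P)=K_A(P)$ for all $i$;*
3. *Examiner has a winning strategy for $P$.*

*If $\mathfrak M$ is a product of complete metric spaces, these are also equivalent to:*

4. *$Cl_\tau(X\setminus P)$ includes no non-empty set $Z$ such that, for every $j$ and every $\tau_j$-dense open set $D$, the set $D\cap Z$ is $\tau$-dense in $Z$.*

A set $Z$ as in (4) is a scenario within which all the initial justifications remain uncontroversial. The diagonal of $\mathbb R^2$ is an example.

**Corollary 11.** *(a) For any non-empty space $Y$, some stage realizes group knowledge in the product model $Y\times Y$ iff $Y$ is atomic.*

*(b) In the product model $\mathbb R^n$, let $P$ be semialgebraic and believed by the group. If finitely many hyperplanes of the form $x_j=c$ cover $X\setminus P$, then $K_i^2(P)=K_A(P)$ for all $i$. Otherwise no agent believes $P$ at any stage.*

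**Theorem 12.** *Let $\mathfrak M$ be a product of second-countable spaces.*

*(a) If at most one factor is non-atomic, the dialogue has length at most 4, and $K_i^4=K_A$ for all $i$. The number 4 cannot be lowered.*

*(b) Otherwise the dialogue has length exactly $\omega_1$, and there is a non-empty $P$ with $K_A(P)=P$ that no agent believes at any stage.*

### 3.3 The Dynamic Logic of Justification-Sharing

The static evidence language of [4] has, for each group $I$, the interior modality $\Box_I$ of the joint topology and the modality $[\forall]_I$ of the joint partition. It defines $K_I$ and $B_I$. Extend it by $[\mathsf{just}]\varphi$, which holds at a state iff $\varphi$ holds there in $\mathfrak M(\mathsf{just})$. The modality for sharing all evidence can be eliminated by reduction axioms [4], but this one cannot.

**Proposition 13.** *Let $n=2$.*

*(a) The formula $K_Ap\to[\mathsf{just}][\mathsf{just}]K_1p$ holds in all finite models but is not valid. So the extended logic lacks the finite model property.*

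*(b) No static formula is equivalent to $[\mathsf{just}]\Box_2p$, even on finite models.*

### 3.4 Outline of the Proofs

Believing $P$ amounts to regarding its complement as nowhere dense, so we track ideals of nowhere dense sets. The key observation is that if $E$ is nowhere dense for agent $j$, then $V\cup(X\setminus Cl(E))$ is a justification for *every* piece $V$ of her evidence. She thereby discloses all of her evidence as far as it concerns $E$.

Combining this with an induction on agents or on cardinals gives the upper bounds (A.1–A.2). For the remaining results, we describe the dialogue by a transfinite recursion on ideals, whose limit is captured by the game (A.3). The lower bounds come from sets that escape this recursion for a prescribed time (A.4–A.5).

## 4 Conclusion

On finite models, agents can acquire all of their virtual group knowledge without passing on anything that is controversial for the speaker. On infinite models this depends on atomicity, and the time required depends on cardinality. For independent real measurements, transfinite dialogue is not enough.

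Theorem 10 does not cover models with private hard information, or non-monotone models with three or more agents. We also have no axiomatization of the new modality, and Proposition 13 rules out the usual route to one.

**Open Question.** Is the logic of group evidence with $[\mathsf{just}]$ decidable, over all topo-e-models or over the finite ones?

## A Appendix: Proofs

An *ideal* is a non-empty family of subsets of $X$ closed under subsets and finite unions; it may contain $X$. We write $\mathcal N(\sigma)$ for the ideal of $\sigma$-nowhere dense sets. In a single-cell model, $P$ is believed iff $X\setminus P$ is nowhere dense.

### A.1 Nowhere Dense Sets and the Public Record

**Lemma 14.** *Let $\alpha\ge1$, and suppose $\mathcal N(\tau)\subseteq\mathcal N(\tau_j^\alpha)$ for all $j$. Then stage $\alpha$ realizes group belief, and $K_A(P)\subseteq D_A^\alpha(P)$ for all $P$. Moreover, every later stage realizes group knowledge.*

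*More locally, if $E\in\mathcal N(\tau_j^\alpha)$ for all $j$, then $X\setminus Cl_\tau(E)\in\bigvee_j(\tau_j^\alpha)^{dense}\subseteq\rho^{\alpha+1}$.*

*Proof.* We begin with the last claim. Let $x\notin Cl_\tau(E)$, and choose neighbourhoods $V_j\in\tau_j$ of $x$ with $E\cap\bigcap_jV_j=\emptyset$. The set $V_j'=V_j\cup(X\setminus Cl_{\tau_j^\alpha}(E))$ is dense and open in $\tau_j^\alpha$, and $V_j'\cap E=V_j\cap E$. So $\bigcap_jV_j'$ is a neighbourhood of $x$ in the required topology. It misses $E$ and is $\tau$-open, so it misses $Cl_\tau(E)$.

Under the first hypothesis, every $\tau$-dense open set therefore belongs to $\bigvee_j(\tau_j^\alpha)^{dense}$. So do the cells of $\Pi_A$, and hence so do all group justifications. This gives $K_A(P)\subseteq D_A^\alpha(P)$. For $\beta>\alpha$, a group justification is $\tau_i^\beta$-open, and it stays locally dense in this coarser topology. So stage $\beta$ realizes group knowledge.

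Finally, $x\in B_A(P)$ iff $\Pi_A(x)\setminus P\in\mathcal N(\tau)$, and $x\in B_i^\alpha(P)$ iff $\Pi_A(x)\setminus P\in\mathcal N(\tau_i^\alpha)$. So stage $\alpha$ realizes group belief. ∎

New evidence can make a nowhere dense set somewhere dense. We therefore consider the sets that stay nowhere dense under all further sharing:
$$\mathcal R^\alpha=\bigcap_{\rho^\alpha\subseteq\sigma\subseteq\tau}\mathcal N(\sigma),\qquad \mathcal R_j^\alpha=\bigcap_{\tau_j^\alpha\subseteq\sigma\subseteq\tau}\mathcal N(\sigma).$$
Here $\sigma$ ranges over topologies. These ideals increase with $\alpha$.

**Lemma 15.** *(a) $\mathcal R^\alpha\subseteq\mathcal R_j^\alpha\subseteq\mathcal R^{\alpha+1}$.*

*(b) If $E$ is covered by sets $U\in\tau_j^\alpha$ with $E\cap U\in\mathcal R_j^\alpha$, then $E\in\mathcal R_j^\alpha$. The same holds with $\rho^\alpha$ and $\mathcal R^\alpha$ in place of $\tau_j^\alpha$ and $\mathcal R_j^\alpha$.*

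*Proof.* (a) The first inclusion is immediate. For the second, let $E\in\mathcal R_j^\alpha$ and $\rho^{\alpha+1}\subseteq\sigma\subseteq\tau$. Put $\sigma'=\sigma\vee\tau_j$, so that $E\in\mathcal N(\sigma')$.

For $V\in\tau_j$, the set $V\cup(X\setminus Cl_{\tau_j^\alpha}(E))$ belongs to $\rho^{\alpha+1}$, includes $V$, and has the same trace on $E$ as $V$. So every basic $\sigma'$-open set that misses $E$ extends to a $\sigma$-open set that misses $E$. Hence $Cl_\sigma(E)=Cl_{\sigma'}(E)$. This set has empty $\sigma'$-interior, and thus empty $\sigma$-interior.

(b) Fix an admissible $\sigma$. A non-empty $\sigma$-open $W\subseteq Cl_\sigma(E)$ would meet $E$, and hence some $U$ in the cover. Then $\emptyset\ne W\cap U\subseteq Cl_\sigma(E\cap U)$, a contradiction. ∎

**Lemma 16.** *Let $E\in\mathcal N(\tau)$ and $\rho^1\subseteq\sigma\subseteq\tau$. Suppose that each agent $i$ satisfies one of the following:*

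*(i) $\tau_i\subseteq\sigma$;*

*(ii) $E\in\mathcal N(\tau_i)$;*

*(iii) $E$ is included in an irreducible $U_i\in\tau_i$.*

*Then $E\in\mathcal N(\sigma)$.*

*Proof.* Fix one case for each agent. Let $Q$ be the intersection of the sets $U_i$ from case (iii), with $Q=X$ if there are none. Then $E\subseteq Q\in\tau$.

Let $x\in Q\setminus Cl_\tau(E)$, and choose neighbourhoods $V_i\in\tau_i$ of $x$ with $E\cap\bigcap_iV_i=\emptyset$. In the three cases, let $V_i'$ be respectively
$$V_i,\qquad V_i\cup(X\setminus Cl_{\tau_i}(E)),\qquad V_i\cup(X\setminus Cl_{\tau_i}(U_i)).$$
The second set is $\tau_i$-dense. So is the third, because $V_i\cap U_i$ contains $x$ and $U_i$ is irreducible. Thus $V_i'\in\sigma$ and $V_i'\cap E=V_i\cap E$ in every case, and so $x\notin Cl_\sigma(E)$.

We have shown that $Q\cap Cl_\sigma(E)\subseteq Cl_\tau(E)$. A non-empty $\sigma$-open $W\subseteq Cl_\sigma(E)$ would meet $E$. Then $W\cap Q$ would be a non-empty $\tau$-open subset of $Cl_\tau(E)$, which is impossible. ∎

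### A.2 Proof of the Upper Bounds (Theorem 6(a)–(c) and Corollary 7)

Let $S=A$ and $e=1$ in parts (a) and (b). In part (c), let $S=A\setminus\{b\}$ and $e=2$, where $b$ is the exempt agent.

For $i\in S$, fix a maximal disjoint family of irreducible $\tau_i$-open sets. By atomicity, its union is $\tau_i$-dense. The *$i$-pieces* are the members of this family together with the complement of their union. That complement belongs to $\mathcal N(\tau_i)$. We use two facts.

**(F1)** If $E\in\mathcal N(\tau)$ lies in a single $i$-piece for every $i\in S$, then $E\in\mathcal R^e$.

Indeed, Lemma 16 gives $E\in\mathcal R^1$ when $S=A$. Otherwise it gives $E\in\mathcal R_b^1\subseteq\mathcal R^2$.

**(F2)** If $j\in S$ and $E\cap Y\in\mathcal R^k$ for every $j$-piece $Y$, then $E\in\mathcal R_j^k\subseteq\mathcal R^{k+1}$.

This follows by applying Lemma 15(b) to the irreducible pieces, and then adding the one remaining piece.

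**Counting agents.** By (F1), (F2) and induction on $k$, a set $E\in\mathcal N(\tau)$ that lies in a single piece for all but $k$ agents of $S$ belongs to $\mathcal R^{e+k}$.

Suppose $S=A$, and let $E\in\mathcal N(\tau)$ and $j\in A$. Then $E\cap Y\in\mathcal R^n$ for every $j$-piece $Y$, so $E\in\mathcal R_j^n$ by (F2). If instead $|S|=n-1$, we obtain $\mathcal N(\tau)\subseteq\mathcal R^{n+1}$. Lemma 14 now gives (a) and its variant in (c).

**Counting pieces.** We claim that if $E\in\mathcal N(\tau)$ meets fewer than $\aleph_m$ $i$-pieces for every $i\in S$, then $E\in\mathcal R^{e+m}$. For $m=0$, the set $E$ is a finite union of sets covered by (F1).

For the inductive step we use the largest-index device of [14,12]. Suppose that $E$ meets at most $\aleph_m$ $i$-pieces for each $i\in S$. Index these pieces by distinct ordinals below $\omega_m$. For $x\in E$, let $h_i(x)$ be the index of the $i$-piece containing $x$. Then $E$ is the union, over $j\in S$, of the sets
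$$E_j=\{x\in E\mid h_i(x)\le h_j(x)\text{ for all }i\in S\}.$$
If $Y$ is the $j$-piece with index $\xi$, then $E_j\cap Y$ meets at most $|\xi+1|<\aleph_m$ pieces of each agent in $S$. By induction, $E_j\cap Y\in\mathcal R^{e+m}$. By (F2), $E_j\in\mathcal R^{e+m+1}$. This proves the claim.

Now assume that the agents in $S$ have width below $\aleph_m$. An irreducible $\tau_i$-open set lies in a single cell of $\Pi_i$. So every cell $Z$ of $\Pi_A$ meets fewer than $\aleph_m$ $i$-pieces. For $E\in\mathcal N(\tau)$, the claim gives $E\cap Z\in\mathcal R^{e+m}$. Since $\Pi_A\subseteq\rho^1$, Lemma 15(b) gives $E\in\mathcal R^{e+m}$.

Lemma 14 yields (b) and its variant in (c). For $m=0$ it also yields Corollary 7. ∎

### A.3 Proof of the Limit Theorem (Theorem 10 and Corollary 11)

From here on, all models are single-cell. For an ideal $\mathcal I$, let
$$G_j(\mathcal I)=\Big\{E\ \Big|\ \bigcup\{U\in\tau_j\mid E\cap U\in\mathcal I\}\text{ is }\tau_j\text{-dense}\Big\}.$$
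This is an ideal including $\mathcal I$. It is monotone in $\mathcal I$, and $G_j(\{\emptyset\})=\mathcal N(\tau_j)$.

Put $\mathcal J^0=\{\emptyset\}$. Let $\mathcal J^{\alpha+1}$ consist of the unions $E_1\cup\dots\cup E_n$ with $E_j\in G_j(\mathcal J^\alpha)$, and take unions at limit ordinals. This increasing sequence stabilizes at an ideal $\mathcal J^\infty$, which satisfies $G_j(\mathcal J^\infty)=\mathcal J^\infty$ for all $j$.

**Lemma 17.** *(a) $\mathcal N(\tau_j^\alpha)\subseteq G_j(\mathcal J^\alpha)$.*

*(b) In a monotone model, $\mathcal J^\alpha\subseteq\mathcal R^\alpha$ and $\mathcal N(\tau_j^\alpha)=\mathcal R_j^\alpha=G_j(\mathcal J^\alpha)$.*

*(c) If $n=2$, then $\mathcal J^\alpha\cap\mathcal N(\tau)\subseteq\mathcal R^{2+\alpha}$.*

*Proof.* (a) We show by induction that every non-empty $W\in\rho^\alpha$ has its complement in $\mathcal J^\alpha$, and we derive (a) along the way. The zero and limit steps are immediate.

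Assume the statement at $\alpha$. Let $E\in\mathcal N(\tau_j^\alpha)$, and let $U\in\tau_j$ be non-empty. Some non-empty set $U'\cap W$ misses $E$, where $U'\in\tau_j$, $U'\subseteq U$ and $W\in\rho^\alpha$. Then $E\cap U'\subseteq X\setminus W\in\mathcal J^\alpha$. This proves (a) at $\alpha$. Consequently, every non-empty generator of $\rho^{\alpha+1}$ has its complement in $\mathcal J^{\alpha+1}$, and so does every non-empty member.

(b) Assume inductively that $\mathcal J^\alpha\subseteq\mathcal R^\alpha$. Let $E\in G_j(\mathcal J^\alpha)$, and let $O$ be the dense union witnessing this. By Lemma 15(b), $E\cap O\in\mathcal R_j^\alpha$. By monotonicity $O$ is $\tau$-dense, so $X\setminus O\in\mathcal R_j^0$. Hence
$$G_j(\mathcal J^\alpha)\subseteq\mathcal R_j^\alpha\subseteq\mathcal N(\tau_j^\alpha),$$
and (a) gives equality. Lemma 15(a) then gives $\mathcal J^{\alpha+1}\subseteq\mathcal R^{\alpha+1}$.

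(c) Use the same induction, with $E\in G_j(\mathcal J^\alpha)\cap\mathcal N(\tau)$. As before, $E\cap O\in\mathcal R_j^{2+\alpha}$. The set $E\setminus O$ belongs to both $\mathcal N(\tau_j)$ and $\mathcal N(\tau)$. If $l$ is the other agent, Lemma 16 gives $E\setminus O\in\mathcal R_l^1\subseteq\mathcal R^2$. So $E\in\mathcal R_j^{2+\alpha}\subseteq\mathcal R^{2+\alpha+1}$. ∎

**Lemma 18.** *Examiner has a winning strategy for $X\setminus E$ iff $E\in\mathcal J^\infty$.*

*Proof.* We show by induction on $\alpha$ that for $E\in\mathcal J^\alpha$, Examiner can force $E\cap W_k=\emptyset$ from any position. In the successor case, write $E=\bigcup_jE_j$ with $E_j\in G_j(\mathcal J^\alpha)$, and treat the sets $E_j$ in turn. For $E_j$, Examiner offers the family $\{U\in\tau_j\mid E_j\cap U\in\mathcal J^\alpha\}$. She then follows her strategy for $E_j\cap U$, where $U$ is Witness's choice.

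Conversely, call $W$ *positive* if $E\cap W\notin\mathcal J^\infty$. Since $G_j(\mathcal J^\infty)=\mathcal J^\infty$, we have:

(∗) If $W$ is positive, then every family of $\tau_j$-open sets with dense union has a member $U$ with $W\cap U$ positive.

So if $E\notin\mathcal J^\infty$, Witness wins by keeping $W_k$ positive. ∎

**Proof of Theorem 10.** Put $E=X\setminus P$, so that $E\in\mathcal N(\tau)$ and $K_A(P)=Int_\tau(P)\neq\emptyset$.

(2)⇒(1) holds because knowledge implies belief. (1)⇒(3) follows from Lemmas 17(a) and 18.

For (3)⇒(2), Lemmas 18 and 17(b),(c) give $E\in\mathcal R^\alpha$ for some $\alpha\ge1$. By Lemma 14, $Int_\tau(P)\in\rho^{\alpha+1}$. For $\beta>\alpha$, this set is dense and open in $\tau_i^\beta$, and it equals the $\tau_i^\beta$-interior of $P$. So it equals $K_i^\beta(P)$.

For (3)⇒(4), suppose that a set $Z$ as in (4) exists. Witness can keep $W_k\cap Z$ non-empty, since the union of each family offered is dense in $Z$. The open set $W_k$ then meets $Cl_\tau(E)$, and hence meets $E$. So Witness wins.

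For (4)⇒(3), suppose that $E\notin\mathcal J^\infty$. A *box* is a product of open sets. Let $Z$ be the set of points all of whose box neighbourhoods are positive. Then $Z\subseteq Cl_\tau(E)$.

We claim that every positive box $W=\prod_jV_j$ meets $Z$. Given $\varepsilon>0$, consider the open subsets of $Y_j$ of diameter below $\varepsilon$ that either have their closure inside $V_j$ or miss $V_j$. Their union is dense. Applying (∗) in each coordinate gives a positive box with closure inside $W$ and sides of diameter below $\varepsilon$. Iterating with $\varepsilon\to0$, completeness yields a point of $W$ each of whose neighbourhoods includes a positive box. This point belongs to $Z$.

In particular $Z\ne\emptyset$, since $X$ is positive. Let $W$ be a box meeting $Z$, and let $D$ be $\tau_j$-dense and open. Then $W$ is positive. By (∗), the box $W\cap D$ is positive, so it meets $Z$. Thus $D\cap Z$ is dense in $Z$, and (4) fails. ∎

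**Proof of Corollary 11.** (a) If $Y$ is atomic, apply Theorem 6(a). Otherwise, let $H\subseteq Y$ be a non-empty open set with no irreducible open subset, and let $E=\{(y,y)\mid y\in H\}$. Every box meeting $E$ includes a box $U\times U'$ with $U,U'$ non-empty and disjoint. So $E$ is nowhere dense, and the group believes $X\setminus E$. Witness wins by keeping a set $U\times U$ inside $W_k$, with $U\subseteq H$ non-empty and open. By Theorem 10, no agent ever believes $X\setminus E$.

(b) In the first case, $X\setminus P\in\mathcal J^1\subseteq\mathcal R^1$. The proof of (3)⇒(2) then applies with $\alpha=1$.

In the second case, we use that every semialgebraic set is a finite union of connected analytic submanifolds [6, Prop. 2.9.10]. One of the manifolds $Z$ making up $X\setminus P$ has no constant coordinate. By analyticity, no coordinate is constant on a non-empty connected open subset of $Z$. So each projection of such a subset includes an interval. Thus $Z$ violates (4). ∎

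### A.4 Proof of the Lower Bounds (Theorem 6(d) and Corollary 8)

The next lemma converts a delay in belief into a longer delay in knowledge.

**Lemma 19.** *In a product model, let $k<\omega$ and $E\in\mathcal N(\tau)\setminus G_1(\mathcal J^k)$. Suppose that $x$ has a $\tau_1$-neighbourhood missing $E$, and that $X$ is its only $\tau_i$-neighbourhood for $i\ne1$. Then no stage $\beta\le k$ realizes group belief, and no stage $\beta\le k+1$ realizes group knowledge.*

*Proof.* The group believes $X\setminus E$, and knows it at $x$. By Lemma 17(a), agent 1 does not believe it at any stage $\beta\le k$.

Let $\sigma$ be generated by the $\tau_i$ with $i\ne1$ and by agent 1's justifications at stages up to $k$. By induction on $\beta\le k+1$, we have $\rho^\beta\subseteq\sigma$, and hence $\tau_i^\beta\subseteq\sigma$ for $i\ne1$. Every $\sigma$-neighbourhood of $x$ includes a finite intersection of non-empty justifications of agent 1. The complement of this intersection belongs to $G_1(\mathcal J^k)$, so the intersection meets $E$. Thus $x\notin K_2^\beta(X\setminus E)$. ∎

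**Proof of Theorem 6(d).** Replacing $m$ by $\min(m,n-1)$, we may assume $n\ge m+1$. For $m=0$, take Example 3, with one-point factors for any further agents.

For $m\ge1$, put $\Omega=\omega_0\times\dots\times\omega_{m-1}$, and choose the factors as follows.

- $Y_1$ is the disjoint sum of a point $*$ and $\Omega$ with the cofinite topology.
- For $r<m$, $Y_{r+2}=\omega_r\cup\{\bot\}$. Its open sets are the whole space and the subsets of $\omega_r$.
- The other factors are one-point spaces, which we omit from the notation.

The model is atomic and has $\aleph_{m-1}$ states. Let
$$E=\{(y,y_0,\dots,y_{m-1})\mid y=(y_0,\dots,y_{m-1})\in\Omega\}.$$
This set is nowhere dense. Indeed, a non-empty box can be shrunk to singletons in coordinates $2,\dots,m+1$, and then at most one point of $\Omega$ has to be removed from its first side. The point $(*,\bot,\dots,\bot)$ satisfies the hypothesis of Lemma 19. It remains to show that $E\notin G_1(\mathcal J^m)$.

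Identify $E$ with $\Omega$. Write $\exists^*y_r$ for "there are $\aleph_r$ many $y_r<\omega_r$". For $T=\{r_1<\dots<r_k\}\subseteq\{0,\dots,m-1\}$, call $F\subseteq\Omega$ *$T$-large* if, for some fixed values of the coordinates outside $T$,
$$\exists^*y_{r_k}\cdots\exists^*y_{r_1}\ (y\in F).$$
So $\emptyset$-large means non-empty. This notion has three properties.

- If a finite union is $T$-large, then so is one of its terms.
- If $T\neq\emptyset$, removing a finite set preserves $T$-largeness.
- If $F$ is $T$-large and $r<m$, then some section $F\cap\{y_r=\xi\}$ is $(T\setminus\{r\})$-large.

The third property is trivial for $r\notin T$. For $r\in T$, weaken $\exists^*y_r$ to $\exists y_r$ and move it to the front. This is allowed because, for $s>r$, the cardinal $\aleph_s$ is regular and exceeds $\aleph_r$, so $\exists^*y_s\exists y_r\,\psi$ implies $\exists y_r\exists^*y_s\,\psi$. It follows that a $T$-large set is also $T'$-large for every $T'\subseteq T$.

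We show by induction on $k$ that $\mathcal J^k$ contains no $T$-large set with $|T|\ge k$. This is clear for $k=0$. Suppose that $F\in\mathcal J^{k+1}$ is $T$-large, with $|T|\ge k+1$. By the first property, we may assume $F\in G_j(\mathcal J^k)$ for some $j$.

- If $j=1$, then $F$ minus some finite set belongs to $\mathcal J^k$, and it is still $T$-large.
- If $j=r+2$ with $r<m$, then every section $F\cap\{y_r=\xi\}$ belongs to $\mathcal J^k$, because $\{\xi\}$ is open. One of these sections is $(T\setminus\{r\})$-large.
- If $Y_j$ is a point, then $F\in\mathcal J^k$.

Each case contradicts the induction hypothesis.

Every cofinite subset of $\Omega$ is $\{0,\dots,m-1\}$-large, so none belongs to $\mathcal J^m$. Hence $E\notin G_1(\mathcal J^m)$. ∎

**Proof of Corollary 8.** If $2^{\aleph_0}=\aleph_1$, apply Theorem 6(b) with $m=2$. If $2^{\aleph_0}\ge\aleph_2$, apply Theorem 6(d) with $n=4$ and $m=3$. This gives an atomic model with at most $\aleph_2$ states in which stage 4 does not realize group knowledge. ∎

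### A.5 Proof of the Dichotomy (Theorem 12)

**Part (a).** All agents have width below $\aleph_1$. By A.2, with $m=1$ and one exempt agent, $\mathcal N(\tau)\subseteq\mathcal R^3$. By Lemma 14, $\rho^4$ contains all $\tau$-dense open sets. Conversely, by Lemma 17(b), every non-empty justification at any stage is $\tau$-dense and open. Hence $\rho^5=\rho^4$ and $K_i^4=K_A$.

For optimality, take $Y_1=\mathbb R$ and $Y_2=(\omega\times\omega)\cup\{\bot\}$. The topology of $Y_2$ is generated by the cofinite subsets of the columns $\{k\}\times\omega$. It is atomic and second-countable. Let $(I_k)_{k<\omega}$ list the non-empty open rational intervals in $(0,1)$. For each $k$, choose pairwise disjoint non-empty open intervals $V_{k,l}\subseteq I_k$ for $l<\omega$. Put
$$E=\bigcup_{k,l}V_{k,l}\times\{(k,l)\}.$$
This set is nowhere dense. Indeed, shrink the second side of a box into a column $k$. If the first side meets some $V_{k,l}$, shrink it into that interval and delete $(k,l)$ from the second side.

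Suppose that $E\in G_1(\mathcal J^2)$. Then for some non-empty open $V\subseteq(0,1)$ we have $E\cap(V\times Y_2)=F_1\cup F_2$, with $F_j\in G_j(\mathcal J^1)$. Shrinking $V$, we may assume $F_1\in\mathcal J^1$. Choose $k$ with $I_k\subseteq V$. Then choose a cofinite subset $C$ of column $k$ with $F_2\cap(\mathbb R\times C)\in\mathcal J^1$.

It follows that $E\cap(\mathbb R\times C)\in\mathcal J^1$. So this set is included in $(N_1\times Y_2)\cup(\mathbb R\times N_2)$ for some nowhere dense $N_1$ and $N_2$. But $N_2\cap C$ is finite, so $N_1$ includes some interval $V_{k,l}$. This is a contradiction.

By Lemma 19, applied to the point $(2,\bot)$, no stage up to 3 realizes group knowledge.

**Part (b).** We may assume that $Y_1$ and $Y_2$ are non-atomic. Fix non-empty open sets $H_1\subseteq Y_1$ and $H_2\subseteq Y_2$ with no irreducible open subsets. Every singleton $\{y\}\subseteq H_j$ is nowhere dense, since otherwise $H_j\cap Int\,Cl(\{y\})$ would be irreducible.

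*The length is at most $\omega_1$.* Since $\tau$ is second-countable, every $D\in\tau_j^{\omega_1}$ is a countable union of sets from the topologies $\tau_j^\alpha$ with $\alpha<\omega_1$. So $D$ belongs to one of these topologies. If $D$ is dense at stage $\omega_1$, it was already dense at that stage, and so $D\in\rho^{\omega_1}$.

*The length is at least $\omega_1$.* Call a box *admissible* if it is non-empty and its first two sides lie in $H_1$ and $H_2$. Call an ideal $\mathcal I$ *thin* if every admissible box includes a member of $\mathcal J^\infty\setminus\mathcal I$. Subideals of thin ideals are thin. The ideal $\{\emptyset\}$ is thin, because singletons in admissible boxes belong to $\mathcal N(\tau_1)$.

We use the following gluing fact. Suppose that the sets $V_k\in\tau_l$ are pairwise disjoint, and that $E_k\subseteq V_k$ belongs to $\mathcal J^\infty$ for each $k$. Then $\bigcup_kE_k\in G_l(\mathcal J^\infty)=\mathcal J^\infty$. This is witnessed by the sets $V_k$ together with the exterior of their union.

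First, *if $\mathcal I$ is thin, then so is $G_j(\mathcal I)$.* Given an admissible box $W$, choose $l\in\{1,2\}\setminus\{j\}$. Let $V_k$ ($k<\omega$) be pairwise disjoint non-empty open subsets of its $l$-th side. Let $U_k$ ($k<\omega$) list the non-empty basic open subsets of its $j$-th side, with repetitions allowed. Choose $E_k\in\mathcal J^\infty\setminus\mathcal I$ inside the admissible box $W\cap U_k\cap V_k$. By gluing, $E=\bigcup_kE_k\in\mathcal J^\infty$. Every non-empty open subset $U$ of the $j$-th side includes some $U_k$, so $E\cap U\notin\mathcal I$. Hence $E\notin G_j(\mathcal I)$.

Second, *a countable increasing union of thin ideals $\mathcal I_k$ is thin.* Given $W$, take pairwise disjoint non-empty open subsets $V_k$ of its first side. Choose $E_k\in\mathcal J^\infty\setminus\mathcal I_k$ inside $W\cap V_k$, and glue.

Since $\mathcal J^{\alpha+1}\subseteq G_1\cdots G_n(\mathcal J^\alpha)$, every $\mathcal J^\alpha$ with $\alpha<\omega_1$ is thin, and so differs from $\mathcal J^\infty$. If the dialogue had countable length $\alpha$, Lemma 17(b) would make $G_j(\mathcal J^\beta)$ constant for $\beta\ge\alpha$. This would give $\mathcal J^\infty=\mathcal J^{\alpha+1}$, a contradiction.

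*Some group knowledge is never acquired.* We construct non-empty open sets $U_s$, for $s\in2^{<\omega}$, with these properties:

- $U_\emptyset=H_1$;
- $U_{s0}$ and $U_{s1}$ are disjoint subsets of $U_s$, and their union is dense in $U_s$;
- every non-empty open subset of $H_1$ includes some $U_s$.

To split $U_s$, choose a non-empty open $U_{s0}\subseteq U_s$ that is not dense in $U_s$, and put $U_{s1}=U_s\setminus Cl(U_{s0})$. The $k$-th non-empty basic open subset of $H_1$ meets some $U_s$ with $|s|=k$. For that $s$, choose $U_{s0}$ inside it. Construct sets $V_s\subseteq H_2$ in the same way.

Pick points $p_s\in U_s\times V_s$, and let
$$E=\{p_s\mid s\in2^{<\omega}\}\times\prod_{i>2}Y_i.$$
Every non-empty open subset of $H_1\times H_2$ includes some $U_s\times V_t$ with $s$ and $t$ incomparable. If $p_r$ lies in this set, then $r$ is comparable with both $s$ and $t$, so it is an initial segment of both. There are finitely many such $r$, and finite subsets of $H_1\times H_2$ are nowhere dense. Hence $E\in\mathcal N(\tau)$. So $P=X\setminus Cl_\tau(E)$ is non-empty and satisfies $K_A(P)=P$.

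Witness wins the game for $P$ by keeping inside $W_k$ a non-empty box whose first two sides are $U_s$ and $V_s$, for some $s$. If Examiner names agent 1, some set offered meets $U_s$. It therefore includes $U_r$ for some extension $r$ of $s$, and Witness passes to $U_r$ and $V_r$. The case of agent 2 is symmetric. For any other agent, Witness shrinks the corresponding side. All these boxes meet $E$. By Theorem 10, no agent ever believes $P$. ∎

### A.6 Proof of Proposition 13

(a) The formula holds in finite models by Corollary 7. In the product model $\mathbb R^2$, interpret $p$ as $x_1\ne x_2$. By Corollary 11(b), the formula fails at $(0,1)$.

(b) Let $\mathfrak M$ be the single-cell model on $X=\{s,t\}$, with $\tau_1$ discrete, $\tau_2$ indiscrete, and $p$ true only at $s$. Its dialogue is constant, so $[\mathsf{just}]\Box_2p$ is false at $s$.

Let $\mathfrak M'$ be the single-cell model on $X\times\{0,1\}$, with $p$ true on $\{s\}\times\{0,1\}$. Its first topology is generated by $\{s\}\times\{0,1\}$, $\{t\}\times\{0,1\}$ and $X\times\{1\}$. Its second is generated by $X\times\{0\}$.

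The projection onto $X$ is continuous, open and surjective for both individual topologies and for their join. So $(s,0)$ and $s$ satisfy the same static formulas. But in $\mathfrak M'$, the complement of $\{(t,0)\}$ is a justification of agent 1. Its intersection with agent 2's evidence $X\times\{0\}$ is $\{(s,0)\}$. Hence $[\mathsf{just}]\Box_2p$ is true at $(s,0)$. ∎
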